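# Resilient Distributed Optimization with Randomly Placed Trusted Agents

Claude

*Autonomous unpublished manuscript*

***Abstract*— Zhao, He and Wang showed that a connected dominating set of trusted agents lets a network minimize a weighted average of the honest scalar costs under any number of attacks. Their guarantee gives weight $n_0^{-n_0}$ to as many agents as are trusted, where $n_0$ is the number of honest agents. We show that this count cannot be improved for a fixed trusted set, and that protecting $k$ further agents at random extends it to all but a small fraction of the network. The costs are convex, differentiable and Lipschitz, with nonempty bounded sets of minimizers, and they need not resemble one another. The attacker may choose any number of unprotected agents after seeing the draw. For scalar costs and $n$ agents, every honest agent receives weight at least $1/(2n_0)$, apart from an exceptional set of expected size at most $2n/(k+1)$. In dimension $d$, with $k=O(d\log(2d/\varepsilon)/\varepsilon)$ and $k\le n$, all but $\varepsilon n$ honest agents receive weight at least $1/(8n)$ with probability $1-\varepsilon$. When at most half of the agents are protected, these counts are optimal up to a constant factor for scalar costs, and up to a logarithmic factor in general.**

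## I. INTRODUCTION

In distributed optimization, agents that talk only to their neighbors seek a common minimizer of the average of their costs [3]. Once some agents are compromised, the average of the honest costs can no longer be minimized exactly [4], [6]. Su and Vaidya [4] proposed asking instead for an exact minimizer of a *weighted* average of the honest costs in which at least $\nu$ weights are at least $\mu$. The pair $(\mu,\nu)$ measures how many honest agents the solution represents, and how strongly.

Suppose that $n_0$ of the $n$ agents are honest and that at most $F<n/3$ are compromised. For scalar costs on a complete graph, [4] attains $\nu=n_0-F$ with $\mu=1/(2(n_0-F))$, and proves that no larger $\nu$ can be guaranteed. Directed networks are treated in [5] with an exponentially small $\mu$, and convergence to the convex hull of the honest minimizers is proved in [6]. Vector variables are studied in [7], [8]. All of these works bound the number of attackers.

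Zhao, He and Wang [1], [2] removed that bound by using trusted agents, following Abbas *et al.* [9]. If $n_2$ trusted agents form a connected dominating set, Theorem 4.7 of [1] gives $\mu=n_0^{-n_0}$ and $\nu=n_2$ for scalar costs. The count $\nu$ therefore grows only as fast as the number of protected agents. Other forms of trust have also been considered. Exact recovery is possible when every link supplies informative trust observations [10], and a small clean data set gives approximate guarantees under statistical assumptions [11], [12]. We know of no earlier result that guarantees weight to more than $n_2$ agents for general convex costs and arbitrarily many attackers, without such side information.

We obtain such a result by letting the defender place some of the trusted agents at random, independently of the costs. Our contributions are as follows.

1) For scalar costs, we always achieve $\mu=1/(2n_0)$ and $\nu\ge n_2$, under the assumptions of [1]. With $k$ random trusted agents, $\nu\ge n_0-Z$, where $Z$ does not depend on the attack and $\mathbb E Z\le 2n/(k+1)$.

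2) In dimension $d$, for $\eta,\varepsilon,\delta\in(0,1]$, we achieve $\mu=(1+\eta)^{-3}/n$ and $\nu\ge n_0-\varepsilon n$ with probability $1-\delta$, simultaneously for all attacks. This needs $k=O\big((d\log\frac{2d}{\eta\varepsilon}+\log\frac1\delta)/(\eta\varepsilon)\big)$ draws, with $k\le n$. For $F>\varepsilon n$ it exceeds the limit $n_0-F$ of networks without trusted agents.

3) We prove a lower bound of order $d/\varepsilon$ on $k$ for every algorithm that always returns a weighted honest minimizer, when $\varepsilon$ is small and at most half of the agents are protected. We also show that in the plane, the plain average of the trusted costs can fail to represent any other agent.

The scalar proof uses the leave-one-out counting known from randomized linear programming and scenario optimization [13], [14]. The vector algorithm minimizes a randomly weighted sample average, as in the weighted likelihood bootstrap [16]. Its analysis resembles sample compression [15], but the minimizer need not be determined by a few sampled agents. Our main tool, Lemma 4.2, compresses the *distribution* of the minimizer instead.

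Section II states the model and Section III gives the algorithms. Section IV contains the analysis and the lower bounds. Section V evaluates the bounds on an example, and Section VI concludes.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Network Model

The network is an undirected connected graph $G=(V,E)$ with $n$ agents and synchronous rounds. *Trusted* agents cannot be compromised, and their neighbors recognize them. *Normal* agents are unprotected but follow the algorithm. *Adversary* agents may collude and send arbitrary messages. Let $T$ be the trusted set and $H$ the honest set, consisting of the trusted and normal agents. Write $n_2=|T|$ and $n_0=|H|$.

*Assumption 2.1:* A fixed set $T_0$ of trusted agents, the *backbone*, induces a connected subgraph, and every other agent has a neighbor in $T_0$.

*Assumption 2.2:* A fixed pool $P$ of $N$ agents satisfies $T_0\subseteq P\subseteq V$. Agents $I_1,\dots,I_k$ are drawn independently and uniformly from $P$, and $T=T_0\cup\{I_1,\dots,I_k\}$. The honest set is any set with $T\subseteq H\subseteq P$. The attacker may choose it knowing all costs and all random choices.

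The set $T$ is again a connected dominating set, and $k=0$ is the model of [1]. Two choices of the pool are of interest.

- **Protection before the attack:** $P=V$ and $N=n$. The attacker then compromises any unprotected agents.
- **Inspection after the attack:** $P=H$ and $N=n_0$. Random agents are inspected, and those found clean are protected.

### B. Distributed Optimization under Adversary Attacks

*Assumption 2.3:* Each $i\in P$ has a cost $f_i:\mathbb R^d\to\mathbb R$, fixed before the draw. It is convex and continuously differentiable, satisfies $\|\nabla f_i\|\le L$, and has a nonempty bounded set of minimizers.

In particular, $f_i(x)\to\infty$ as $\|x\|\to\infty$. The ideal problem is

$$\min_x\ \frac1{n_0}\sum_{i\in H}f_i(x).\tag{1}$$

As in [1], [4], let $Y(\mu,\nu)$ be the set of points that minimize $\sum_{i\in H}\beta_if_i$ for some probability vector $\beta$ on $H$ with at least $\nu$ entries $\beta_i\ge\mu$. By convexity, $x$ minimizes this sum exactly when $\sum_i\beta_i\nabla f_i(x)=0$.

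### C. Problem of Interest

We want all honest states to converge to one point of $Y(\mu,\nu)$, with $\nu$ close to $n_0$ and $\mu$ of order $1/N$. No bound on the number of attackers is available. The number $k$ should not grow with $n$.

## III. ALGORITHM DESIGN

In both algorithms, trusted agents listen only to trusted neighbors, and each normal agent copies the state of one trusted neighbor in every round. The honest states therefore do not depend on the attack. The design problem is to choose a point, using the trusted costs alone, that also represents agents whose costs were never read.

For $d=1$, we balance the two extreme derivatives. Define

$$\Psi(x)=\max_{i\in T}f_i'(x)+\min_{i\in T}f_i'(x).$$

A maximum or minimum over $T$ takes $|T_0|+1$ rounds of neighbor exchanges.

**Algorithm 1** (scalar costs)

1. Each $i\in T$ finds $l_i,r_i$ with $f_i'(l_i)<0\le f_i'(r_i)$. The trusted agents compute $a=\min_i l_i$ and $b=\max_i r_i$.
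2. Each $i\in T$ sets $x_i=(a+b)/2$, and the trusted agents compute $\Psi$ at this point.
3. If the value is negative, they replace $a$ by $x_i$. Otherwise they replace $b$ by $x_i$. They then return to step 2.

For general $d$, we give the sampled costs slightly perturbed weights. Fix $\eta\in(0,1]$ and $k\ge1$. Let $[a_{ij}]$ be the Metropolis matrix of the subgraph induced by $T$. It is symmetric and doubly stochastic, with positive diagonal.

**Algorithm 2** (any dimension)

1. Draw $w_1,\dots,w_k$ independently and uniformly from $[1,1+\eta]$. Give each $i\in T$ the weight
$$\omega_i=\frac{\sum_{j:I_j=i}w_j}{\sum_jw_j}+\frac{\eta}{|T_0|}\mathbf 1\{i\in T_0\}.$$
2. With $\alpha_t=(t+1)^{-2/3}$ and $\gamma_t=(t+1)^{-1}$, each $i\in T$ iterates from any initial state:
$$x_i(t+1)=(1-\gamma_t)\sum_{j\in T}a_{ij}x_j(t)-\alpha_t\omega_i\nabla f_i(x_i(t)).\tag{2}$$

Iteration (2) combines the distributed gradient method [3] with iterative regularization [18]. For $i\in P$, put

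$$h_i=f_i+\frac{\eta}{|T_0|}\sum_{l\in T_0}f_l .$$

Then $\sum_{i\in T}\omega_if_i$ is a positive multiple of $\sum_jw_jh_{I_j}$.

## IV. PERFORMANCE ANALYSIS

We first identify the limit of each algorithm. We then show that the limit of Algorithm 2 depends only weakly on the sample, and turn this into weights for the honest agents. Assumptions 2.1–2.3 are in force for the analysis of both algorithms.

### A. Existence of the Limit

*Lemma 4.1:* All honest states converge to a common point $\hat x$. Under Algorithm 1, $\hat x$ is the smallest zero of $\Psi$. Under Algorithm 2, it is the minimizer of $\sum_jw_jh_{I_j}$ of least norm.

*Proof:* It suffices to treat the trusted agents. The function $\Psi$ is continuous and nondecreasing, and Algorithm 1 maintains $\Psi(a)<0\le\Psi(b)$ while halving $b-a$. This proves the first claim.

For Algorithm 2, let $f=n_2^{-1}\sum_{i\in T}\omega_if_i$, let $z$ be its minimizer of least norm, and let $y(t)$ be the mean trusted state. The mixing matrix contracts disagreement by a fixed factor, and the gradients are bounded. Hence $\|x_i(t)-y(t)\|=O(\alpha_t)$.

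With $\rho_t=\gamma_t/\alpha_t$, which decreases to zero, we have

$$y(t+1)=y(t)-\alpha_t\big(v_t+\rho_ty(t)\big),\qquad v_t=\frac1{n_2}\sum_{i\in T}\omega_i\nabla f_i(x_i(t)).$$

If $C\ge\|y(0)\|$ bounds every $\|v_t\|$, induction gives $\|y(t)\|\le C/\rho_t$. So the steps have length $O(\alpha_t)$. Convexity and the Lipschitz bound give $\langle v_t,y(t)-z\rangle\ge f(y(t))-f(z)-O(\alpha_t)$. Therefore

$$\|y(t+1)-z\|^2\le\|y(t)-z\|^2-2\alpha_t\Phi_t(y(t))+O(\alpha_t^2),\tag{3}$$

where $\Phi_t(y)=f(y)-f(z)+\frac{\rho_t}2(\|y\|^2-\|z\|^2)$.

Fix $r>0$. We claim that for large $t$, $\Phi_t(y)\ge\rho_tr^2/4$ whenever $\|y-z\|\ge r$. Since $\Phi_t$ is convex and vanishes at $z$, it is enough to consider the sphere $\|y-z\|=r$. The claim is clear where $\|y\|^2-\|z\|^2\ge r^2/2$. The compact part of the sphere where $\|y\|^2-\|z\|^2\le r^2/2$ contains no minimizer of $f$, because minimizers satisfy $\|y\|^2-\|z\|^2\ge\|y-z\|^2$. On that part $f-f(z)$ has a positive lower bound, which proves the claim.

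Since $\alpha_t^2=o(\gamma_t)$, (3) shows that for large $t$ the squared distance to $z$ falls by at least $\gamma_tr^2/4$ whenever the distance is at least $r$. As $\sum_t\gamma_t=\infty$ and the steps vanish, $\limsup_t\|y(t)-z\|\le r$. Finally, $r$ was arbitrary. ∎

### B. Dependence of the Limit on the Sample

Concentration bounds describe the sampled gradients at a fixed point, whereas $\hat x$ depends on the sample. The next lemma bounds the law of a randomly weighted minimizer by laws that involve only $3d$ functions. Its constant does not depend on the functions.

*Lemma 4.2:* Let $m\ge3d$, and let $\phi_1,\dots,\phi_m$ be smooth functions on $\mathbb R^d$ whose gradients span $\mathbb R^d$ at every point. Suppose that at most $d$ of them are linear and the others are strongly convex. For an index set $J$ with $|J|\ge 3d$ and $\lambda\in(0,\infty)^J$, let $z(\lambda)$ be the unique minimizer of $\sum_{j\in J}\lambda_j\phi_j$.

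Let $w$ be uniform on $[1,1+\eta]^m$, and let $\lambda^J$ be uniform on $(0,3m)^J$. Then every Borel set $A\subseteq\mathbb R^d$ satisfies

$$\Pr\{z(w)\in A\}\le c\sum_{(B,J)}\Pr\{z(\lambda^J)\in A\},\qquad c=(4/\eta)^dm^d(3m)^{3d}(4d)^{2d}.$$

The sum is over pairs $B\subset J\subseteq\{1,\dots,m\}$ with $|B|=d$ and $|J|=3d$.

*Proof:* Write $g_j=\nabla\phi_j(x)$, $Q_j=\nabla^2\phi_j(x)$ and $Q_\lambda=\sum_j\lambda_jQ_j$. Let $G_B$ be the matrix with columns $g_j$, $j\in B$.

*Step 1: a change of variables.* Fix $B\subset J$ with $|B|=d$ and $|J|\ge3d$, and fix positive weights $\lambda_{J\setminus B}$. On the open set where $\det G_B\ne0$, define

$$\psi(x)=-G_B^{-1}\sum_{j\in J\setminus B}\lambda_jg_j .$$

For $x$ in this set and positive $\lambda_B$, we have $z(\lambda)=x$ if and only if $\lambda_B=\psi(x)$. In particular, $\psi$ is injective on the set where it is positive.

Differentiating $G_B\psi+\sum_{j\in J\setminus B}\lambda_jg_j=0$ gives $G_B\,D\psi=-Q_\lambda$, with $\lambda_B=\psi(x)$. So for a box $\Gamma\subset(0,\infty)^B$ and a Borel set $A'$ on which $\det G_B\neq0$,

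$$\operatorname{vol}\{\lambda_B\in\Gamma:z(\lambda)\in A'\}=\int_{A'}\mathbf 1\{\psi(x)\in\Gamma\}\frac{\det Q_\lambda}{|\det G_B|}\,dx.\tag{4}$$

*Step 2: a finite cover.* Let $\Delta(x)=\max_{|D|=d}\det\sum_{j\in D}Q_j$. Write $Q_j=R_jR_j^{\mathsf T}$. By the Cauchy–Binet formula, $\det\sum_{j=1}^mQ_j$ is the sum of the squared $d\times d$ minors of $[R_1\cdots R_m]$. Each minor uses at most $d$ of the blocks, so

$$\det\sum_{j=1}^mQ_j\le m^d\Delta(x).\tag{5}$$

For each pair $(B,J)$ in the statement, let $X_{B,J}$ be the set of $x$ with the following two properties.

i) $B$ maximizes $|\det G_B|$ among all $d$-element index sets.

ii) There are a set $D\subset J$ attaining $\Delta(x)$ and a vector $\lambda^0\in[0,2m]^J$ such that $\lambda^0\ge1$ on $B\cup D$ and $\sum_{j\in J}\lambda_j^0g_j=0$.

These sets are closed, and $\det G_B\ne0$ on $X_{B,J}$.

They also cover every point $x=z(w)$. To see this, choose maximizing sets $B$ and $D$ at $x$, and keep the weights $w_j$ on $B\cup D$. Among the nonnegative combinations of the other gradients that equal $\sum_{j\notin B\cup D}w_jg_j$, take one of least total weight that is a basic solution of this linear program. It uses at most $d$ indices and has total weight at most $2m$. Any set $J$ of $3d$ indices containing these indices and $B\cup D$ satisfies ii).

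*Step 3: comparison.* Fix $(B,J)$, and put

$$A'=A\cap X_{B,J},\qquad K=\int_{A'}\frac{\Delta(x)}{|\det G_B|}\,dx.$$

Condition on the coordinates of $w$ outside $B$, and apply (4) with all $m$ indices. Since $Q_w\preceq2\sum_jQ_j$, inequality (5) gives

$$\Pr\{z(w)\in A'\}\le\eta^{-d}\,2^dm^dK.\tag{6}$$

Next fix $x\in A'$, with $D$ and $\lambda^0$ as in ii). By i) and Cramer's rule, all entries of $G_B^{-1}g_j$ lie in $[-1,1]$. Let $\lambda_{J\setminus B}$ range over the cube $\lambda^0_{J\setminus B}+(0,\frac1{4d})^{2d}$. Then each coordinate of $\psi(x)$ is within $1/2$ of the corresponding coordinate of $\lambda_B^0$.

Hence $\lambda=(\psi(x),\lambda_{J\setminus B})$ lies in $(0,3m)^J$ and is at least $1/2$ on $D$. It follows that $\det Q_\lambda\ge2^{-d}\Delta(x)$. Integrating (4) over $\lambda_{J\setminus B}$ and exchanging the two integrals gives

$$\Pr\{z(\lambda^J)\in A'\}\ge(3m)^{-3d}(4d)^{-2d}\,2^{-d}K.\tag{7}$$

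By (6) and (7), $\Pr\{z(w)\in A'\}\le c\Pr\{z(\lambda^J)\in A\}$. Summing over the cover completes the proof. ∎

*Lemma 4.3:* Let $k\ge3d$, and let $O(I)\subseteq\mathbb R^d$ be an open set depending on $I=(I_1,\dots,I_k)$. Suppose that for every fixed $x$, the probability that $x\in O(I)$ is at most $p$, even after conditioning on the values of any set of at most $3d$ draws. Then the limit of Algorithm 2 satisfies

$$\Pr\{\hat x\in O(I)\}\le(7k)^{7d}\eta^{-d}p.$$

*Proof:* Let $\sigma>0$ and $m=k+d$. For $j\le k$, let $\phi_j$ be $\frac\sigma2\|x\|^2$ plus the convolution of $h_{I_j}$ with a smooth probability density supported in the ball of radius $\sigma^2$. For $r\le d$, let $\phi_{k+r}(x)=\sigma^2x_r$. Extend $w$ by $d$ further independent uniform weights, and put $x_\sigma=z(w)$.

Conditionally on $I$, Lemma 4.2 applies with $A=O(I)$. The point $z(\lambda^J)$ depends only on $\lambda^J$ and on at most $3d$ draws. So it lies in $O(I)$ with probability at most $p$.

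There are at most $m^{3d}/(2d)!$ pairs $(B,J)$. Using $(4d)^{2d}/(2d)!\le(2e)^{2d}$ and $m\le2k$, we obtain

$$\Pr\{x_\sigma\in O(I)\}\le(432e^2/\eta)^dm^{7d}p\le(7k)^{7d}\eta^{-d}p.$$

It remains to let $\sigma\to0$. Put $h=\sum_{j\le k}w_jh_{I_j}$ and $W=\sum_{j\le k}w_j$. Comparing the perturbed objective at $x_\sigma$ and at $\hat x$ gives

$$h(x_\sigma)+\tfrac{\sigma W}2\|x_\sigma\|^2\le h(\hat x)+\tfrac{\sigma W}2\|\hat x\|^2+O(\sigma^2)(1+\|x_\sigma\|).$$

Since $h(x_\sigma)\ge h(\hat x)$, this yields $\limsup\|x_\sigma\|\le\|\hat x\|$ and $h(x_\sigma)\to h(\hat x)$. The minimizer of least norm is unique, so $x_\sigma\to\hat x$. As $O(I)$ is open, Fatou's lemma finishes the proof. ∎

### C. Weights for the Honest Agents

For $x,u\in\mathbb R^d$ and $c\in\mathbb R$, let $\pi(u,c)$ be the fraction of agents $i\in P$ with $\langle u,\nabla h_i(x)\rangle>c$. Let $\hat\pi(u,c)$ be the corresponding fraction of the $k$ draws. For $\xi\in(0,1)$, call $x$ *$\xi$-typical* if

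$$\pi(u,c)\le(1+\eta)\hat\pi(u,c)+\xi\qquad\text{for all }u,c.\tag{8}$$

The next lemma shows that at a typical point the sampled agents can stand in for any set of compromised agents.

*Lemma 4.4:* Suppose that the limit $\hat x$ of Algorithm 2 is $\xi$-typical. Then for every $H$ with $T\subseteq H\subseteq P$,

$$\hat x\in Y\Big(\frac1{(1+\eta)^3N},\ n_0-\xi N-d-2\Big).$$

*Proof:* Put $g_i=\nabla h_i(\hat x)$, $\theta=(1+\eta)^{-2}$ and $\bar w_j=w_j/\sum_lw_l$. Then $\sum_j\bar w_jg_{I_j}=0$ and $\bar w_j\ge1/((1+\eta)k)$.

Consider the polytope of pairs $s\in[0,1]^H$, $b\in[0,\infty)^k$ with

$$\sum_{i\in H}(1-s_i)\le\xi N,\qquad\frac\theta N\sum_{i\in H}s_i+\sum_jb_j=1.$$

We claim that some such pair makes the vector

$$v(s,b)=\frac\theta N\sum_{i\in H}s_ig_i+\sum_jb_jg_{I_j}$$

zero. The values of $v$ form a compact convex set. By separation, it suffices to find, for each $u$, a pair with $\langle u,v(s,b)\rangle\le0$.

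Put $y_i=\langle u,g_i\rangle$ and $y_*=\min_jy_{I_j}$. Start with $s_i=1$ for all $i\in P$, and remove total mass $\xi N$ from the agents with the largest $y_i$, fractionally if necessary. Then for every $c$, (8) gives

$$\frac\theta N\sum_{i\in P:\,y_i>c}s_i=\theta\,(\pi(u,c)-\xi)_+\le\frac{\hat\pi(u,c)}{1+\eta}\le\sum_{j:\,y_{I_j}>c}\bar w_j.\tag{9}$$

Restrict $s$ to $H$, and put all of $b$ on a draw attaining $y_*$. Integrating (9) over $c\ge y_*$ gives

$$\langle u,v(s,b)\rangle\le y_*+\frac\theta N\sum_{i\in P}s_i(y_i-y_*)_+\le y_*+\sum_j\bar w_j(y_{I_j}-y_*)=0.$$

This proves the claim.

Take a vertex of the nonempty polytope obtained by adding the constraint $v(s,b)=0$. Apart from the bounds on the variables, there are $d+2$ constraints. So at most $d+2$ coordinates $s_i$ are fractional, and at most $\xi N$ are zero.

All draws belong to $H$. We have therefore found a probability vector $\beta'$ on $H$ with $\sum_i\beta_i'\nabla h_i(\hat x)=0$, and with $\beta'_i\ge\theta/N$ for all but $\xi N+d+2$ agents. By the definition of $h_i$, the vector

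$$\beta_i=\frac{\beta_i'+\eta\,\mathbf 1\{i\in T_0\}/|T_0|}{1+\eta}$$

has the required properties. ∎

### D. Convergence and Optimality

*Theorem 4.5 (scalar costs):* Let $d=1$ and $k\ge0$, and let Assumptions 2.1–2.3 hold. Under Algorithm 1, all honest states converge to a point $\hat x$. There is a random variable $Z$, determined by the costs and the draws alone, such that under every attack

$$\hat x\in Y\Big(\frac1{2n_0},\ \max\{n_2,\ n_0-Z\}\Big),\qquad\text{and}\qquad\mathbb EZ\le\frac{2N}{k+1}.$$

*Proof:* By Lemma 4.1, the limit exists and the largest and smallest trusted derivatives at $\hat x$ are $M$ and $-M$ for some $M\ge0$. Let $Z$ be the number of agents $i\in P$ with $|f_i'(\hat x)|>M$. Let $S$ be the set of honest agents with $|f_i'(\hat x)|\le M$. Then $T\subseteq S$ and $|S|\ge n_0-Z$.

Give weight $1$ to each member of $S$. The sum of their derivatives is at most $|S|M$ in absolute value. It is cancelled by an extra weight of at most $|S|$ on a trusted agent with derivative $M$ or $-M$. After normalization, each member of $S$ has weight at least $1/(2|S|)\ge1/(2n_0)$.

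To bound $\mathbb EZ$, make one more independent draw $I_{k+1}$. Let $\Psi_+$ be formed from the backbone and all $k+1$ draws, and let $x_+$ be its smallest zero. Let $\Psi_j$, $x_j$ and $M_j$ be the corresponding objects when draw $j$ is omitted. Call $j$ *high* if $f_{I_j}'(x_j)>M_j$, and *low* if $f_{I_j}'(x_j)<-M_j$.

If $j$ is high, then $\Psi_+(x_j)>0$, so $x_+<x_j$. Hence $\Psi_j(x_+)<0=\Psi_+(x_+)$. Omitting a draw lowers the sum of the maximum and the minimum only if that draw alone attains the maximum. So at most one draw is high.

Suppose that two draws $j\neq l$ are low, with $x_j\le x_l$. Then $\Psi_+(x_l)<0$, whereas $\Psi_j(x_l)\ge0$ and $\Psi_l(x_l)=0$. Each of the two draws would then alone attain the minimum at $x_l$, which is impossible. So at most one draw is low.

By symmetry, draw $k+1$ is high or low with probability at most $2/(k+1)$. This probability equals $\mathbb EZ/N$. ∎

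*Theorem 4.6 (any dimension):* Let $d\ge1$, $k\ge1$ and $\eta\in(0,1]$, and let Assumptions 2.1–2.3 hold. Under Algorithm 2, all honest states converge to a point $\hat x$ with the following properties.

a) For every draw and every attack, $\hat x\in Y\big(\frac{\eta}{4(|T_0|+k)},\,n_2\big)$.

b) Let $\varepsilon,\delta\in(0,1]$, and suppose that

$$N\ge k\ge\frac{12}{\eta\varepsilon}\Big(10\,d\ln(7k)+\ln\frac1\delta\Big).\tag{10}$$

Then with probability at least $1-\delta$, simultaneously for all attacks,

$$\hat x\in Y\Big(\frac1{(1+\eta)^3N},\ n_0-\varepsilon N\Big).$$

*Proof:* Convergence is Lemma 4.1. For a), use the weights $\omega_i/(1+\eta)$. They are at least $1/(4k)$ for sampled agents and at least $\eta/(2|T_0|)$ on the backbone.

For b), put $\xi=0.9\varepsilon$, and let $O(I)$ be the set of points that are not $\xi$-typical. This set is open. Indeed, if $(u,c)$ violates (8) at $x$, we may raise $c$ slightly, without changing either fraction, so that no $\langle u,\nabla h_i(x)\rangle$ equals $c$. Both fractions are then constant near $x$.

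We use the relative deviation inequality of Vapnik and Chervonenkis [19], [20]. For a class of sets with growth function $\Pi$, a probability measure $\pi$, its empirical measure $\pi_r$ on $r$ independent samples, and $\tau>0$, it states that

$$\Pr\big\{\exists A:\ \pi(A)-\pi_r(A)>\tau\sqrt{\pi(A)}\big\}\le4\,\Pi(2r)\,e^{-r\tau^2/4}.$$

For open half-spaces in $\mathbb R^d$, Sauer's lemma gives $\Pi(2r)\le(2r+1)^{d+1}$.

Fix $x$ and condition on at most $3d$ draws. Apply the inequality to the gradients at $x$ of $r=k-3d$ of the other draws, with $\tau^2=\eta\xi/2$. Condition (10) implies $k\ge120d/(\eta\varepsilon)$. Hence $r\ge3k/4$ and $6d/k\le\xi/2$.

We have $\tau\sqrt\pi\le\frac\eta{1+\eta}\pi+\frac{(1+\eta)\tau^2}{4\eta}$ and $\pi_r\le\hat\pi+3d/k$. So outside the exceptional event, every half-space satisfies

$$\pi\le(1+\eta)\pi_r+\frac{\tau^2}{\eta}\le(1+\eta)\hat\pi+\frac{6d}k+\frac\xi2\le(1+\eta)\hat\pi+\xi.$$

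Thus the hypothesis of Lemma 4.3 holds with

$$p=4(2k+1)^{d+1}e^{-3k\eta\xi/32}\le(7k)^{2d}e^{-k\eta\varepsilon/12}.$$

Since $1/\eta\le7k$, Lemma 4.3 and (10) give

$$\Pr\{\hat x\in O(I)\}\le(7k)^{10d}e^{-k\eta\varepsilon/12}\le\delta.$$

This event does not involve $H$. Outside it, Lemma 4.4 applies to every $H$. Finally, $d+2\le3d\le\varepsilon k/40\le\varepsilon N/40$, so $\xi N+d+2\le\varepsilon N$. ∎

*Remark 4.7:* The right-hand inequality in (10) holds for some $k=O\big((d\log\frac{2d}{\eta\varepsilon}+\log\frac1\delta)/(\eta\varepsilon)\big)$. This number does not depend on $n$, on $L$, or on the number of attackers.

With $P=V$, part b) adds to part a) whenever $n_0>\varepsilon n+n_2$. With $P=H$, it gives weights within total variation distance $\varepsilon+3\eta$ of the uniform weights in (1), however few of the agents are honest. When $H=P$, the bound $\mu\nu\le1$ shows that our $\mu$ is optimal up to the factor $(1+\eta)^3/(1-\varepsilon)$.

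### E. Lower Bounds

Call an algorithm *valid* if, for all costs satisfying Assumption 2.3 and all attacks, its output $\hat x$ almost surely minimizes some convex combination of the honest costs. A valid algorithm may be randomized and may use all messages of the unprotected agents. Call an agent *unrepresented* if it has weight zero in every such combination.

*Theorem 4.8:* Let $P=V$. Suppose that at most $k$ trusted agents are added to $T_0$, by any random rule independent of the costs. Put $d'=\min\{d,k+1\}$. For every valid algorithm there are costs satisfying Assumption 2.3 for which, without any attack, the expected number of unrepresented agents is at least

$$\frac{d'\,(n-|T_0|-k)}{k+1}\Big(\frac k{k+1}\Big)^k\ \ge\ \frac{d'\,(n-|T_0|-k)}{e\,(k+1)}.$$

Here $0^0=1$, and we assume $|T_0|+k\le n$.

*Proof:* Let $f_i(x)=L\sqrt{1+\|x-q_i\|^2}$, with $q_i=0$ on $T_0$. Independently for each other agent, let $q_i$ equal each of the unit vectors $e_1,\dots,e_{d'}$ with probability $1/(k+1)$, and let $q_i=0$ otherwise.

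The attack-free execution is identical to the one in which every unprotected agent is an adversary that follows the algorithm. Validity in the latter forces $\hat x\in\operatorname{conv}\{q_i:i\in T\}$.

If no trusted agent has $q_i=e_r$, then $\hat x_r=0$. The $r$-th partial derivative at $\hat x$ is then negative for agents with $q_i=e_r$, and zero for all others. So all agents with $q_i=e_r$ are unrepresented.

Given $T$, each unprotected agent is of this kind with probability at least $\frac{d'}{k+1}(\frac k{k+1})^k$. Sum over these agents, and fix an assignment of the $q_i$ that attains at least the average. ∎

For $k=0$, all $n-n_2$ unprotected agents are unrepresented. Thus the count $\nu=n_2$ of [1] is optimal for a fixed trusted set, and random placement is what permits an improvement.

Now let $|T_0|+k\le n/2$. For $d=1$, Theorems 4.5 and 4.8 agree within a factor $4e$. In dimension $d$, an expected loss of at most $2\varepsilon n$ agents with $\varepsilon<1/(4e)$ requires $k+1\ge d/(4e\varepsilon)$. Theorem 4.6 with $\eta=1$ and $\delta=\varepsilon$ matches this up to a factor $O(\log(2d/\varepsilon))$.

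Finally, the continuous weights in Algorithm 2 cannot be replaced by equal weights, or by any fixed finite set of weight vectors. The construction below is in the spirit of Feldman's examples for empirical risk minimization [17].

*Proposition 4.9:* Let $d=2$, and let $\mathcal W$ be a finite set of probability vectors on $V$. There are costs satisfying Assumption 2.3 such that, for each $v\in\mathcal W$, the sum $\sum_iv_if_i$ has a unique minimizer, and every agent with $v_i=0$ is unrepresented there.

*Proof:* Choose $a\in\mathbb R^n$ so that the numbers $s_v=\langle v,a\rangle/3$ are distinct. Choose $\tau>0$ smaller than every $(s_v-s_{v'})^2$ with $v\neq v'$. Put

$$z_v=(s_v,\ s_v^2-\tfrac12),\qquad \ell_v(x)=2s_vx_1-s_v^2-\tfrac12-x_2+\tau.$$

Then $\ell_v(z_{v'})=\tau-(s_v-s_{v'})^2$, which is positive only for $v'=v$. Define the convex, coercive and continuously differentiable functions

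$$f_i(x)=\tfrac12(x_1-a_i)^2+(x_1^2-x_2)_+^2+x_2+\sum_{v:\,v_i=0}\ell_v(x)_+^2 .$$

If $v_i>0$, the last sum vanishes near $z_v$. The gradient of $f_i$ at $z_v$ is then $(3s_v-a_i,\,0)$, and its Hessian there is positive definite. So $z_v$ is the unique minimizer of $\sum_iv_if_i$. If $v_i=0$, then $\partial f_i/\partial x_2=-2\tau<0$ at $z_v$. Every convex combination minimized at $z_v$ therefore gives such agents weight zero.

To make the costs Lipschitz, replace each $f_i$ by its infimal convolution with $L'\|\cdot\|$ for a large $L'$, and multiply by $L/L'$. The convolution preserves convexity, continuous differentiability, the minimizers, and the values near every $z_v$. ∎

## V. NUMERICAL RESULTS

The figures here are evaluations of the proved bounds, not simulations. Take scalar costs, $n=10^4$ agents, a backbone of $100$ agents and $k=199$ draws from $P=V$. After seeing the draw, the attacker compromises $9000$ agents, so $n_0=1000$.

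| Result | Weight $\mu$ | Count $\nu$ |
|---|---|---|
| Su and Vaidya [4] | not applicable, since $F\ge n/3$ | not applicable |
| Zhao, He and Wang [1] | $10^{-3000}$ | $n_2\le299$ |
| Theorem 4.5 | $1/2000$ | always at least $n_2$, and at least $900$ in expectation |

Without an attack, Theorem 4.5 loses at most $100$ of the $10^4$ agents in expectation. By Theorem 4.8, every valid algorithm loses more than $17$ on some instance.

The constants of Theorem 4.6 are not optimized. For $d=10$, $\eta=1$, $\varepsilon=0.1$ and $\delta=0.01$, condition (10) is met by $k=1.7\times10^5$. As stated, that theorem is therefore informative only for very large networks.

## VI. CONCLUSION

With a fixed trusted backbone and arbitrarily many attackers, no valid algorithm can guarantee weight to more agents than are protected. Placing further trusted agents at random removes this limit. For scalar costs, $k$ draws leave at most $2n/(k+1)$ honest agents with weight below $1/(2n_0)$ in expectation. In dimension $d$, about $d/\varepsilon$ draws suffice, up to a logarithmic factor, to represent all but $\varepsilon n$ honest agents with high probability. It remains open whether that logarithm is necessary, and how many draws are needed in dimension $d\ge2$ to replace the weight of order $1/n$ by one of order $1/(dn_0)$ when protection precedes the attack.
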